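# The Exact Network Exponent of Distributed MAP Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how far the tracking guarantee of the distributed maximum a posteriori (D-MAP) algorithm of Jakubiec and Ribeiro can be improved under their assumptions and stepsize restriction. At the largest allowed stepsize, their bound is cubic in the condition number of the network's incidence matrix. We show that the time-averaged error is at most quadratic, with a bound that is tight within a factor of four on every network if the signal dimension is at least two. The peak steady-state error has the exact exponent $2+\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^2$, where $\kappa$ is the condition number of the log-likelihoods. The upper bound holds on every connected network. Worst-case Gaussian examples with time-varying noise covariances match it up to an absolute constant on rings of $K$ sensors in dimension $K+2$. Every smaller exponent is reached in a dimension independent of $K$. This last lower bound extends to decentralized ADMM and EXTRA, and with twice the exponent to gradient tracking, when their parameters are stable and independent of $K$.**

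***Index Terms*—Distributed estimation, dual decomposition, lower bounds, time-varying optimization.**

## I. Introduction

We consider a sensor network that follows a changing signal and communicates once per sample. In the D-MAP algorithm of Jakubiec and Ribeiro [1], each sensor maximizes its own log-likelihood, corrected by prices on its disagreement with its neighbors. The prices then take one step of dual gradient descent. The optimal prices keep moving, so the local estimates trail the centralized MAP estimate. Our goal is to find the size of this gap.

Prices were used for static estimation in [2], [3], and the dynamic analysis is due to [1]. Suppose that the curvatures of the log-likelihoods lie in $[1/M,1/m]$ and that their gradients at the optimum drift by $\delta$ per sample. Let $\kappa=M/m$, and let $\gamma$ and $\Gamma$ be the extreme nonzero singular values of the incidence matrix. For stepsizes $\epsilon<1/(M\Gamma^2)$, Theorems 1 and 2 of [1] bound the limit inferior of the gap by

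$$(1+\epsilon m\gamma^2)\,\frac{\kappa\delta}{\epsilon\gamma^2}\cdot\frac{\Gamma}{\gamma}. \tag{1}$$

At the largest stepsize this has order $M\kappa\delta(\Gamma/\gamma)^3$. The proof contracts the multipliers and then converts their error into an estimation error. The same argument bounds the limit superior, with the same dependence on the network [4, Theorem 2].

Later work gives upper bounds for the dynamic alternating direction method of multipliers (ADMM) [5], [6], and for diffusion and gradient tracking with stepsizes that shrink with the spectral gap [7]. Tracking lower bounds are known for centralized methods [8], [9]. For static problems with noisy gradients, [10] shows that an inverse-cubic spectral gap term in the error of gradient tracking is necessary. These results do not decide whether (1) has the right order.

We show that it does not, and that the right order depends on how the error is measured. For the time average and the limit inferior, the factor $\kappa\,\Gamma/\gamma$ in (1) can be replaced by $2\sqrt\kappa$. For the limit superior, the factor $\Gamma/\gamma$ can be replaced by a constant times $(\Gamma/\gamma)^\omega$, where

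$$\omega=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2, \tag{2}$$

and on rings it cannot be replaced by anything of smaller order uniformly in the dimension. Thus the conditioning of the likelihoods determines the power with which the network enters. At the largest stepsize, this power is $2.25$ for $\kappa=9$ and about $2.67$ for $\kappa=100$. The cubic law is its limit as $\kappa\to\infty$.

The proofs draw on ideas from other areas. The error of D-MAP obeys a discrete diffusion equation with rough coefficients, and our time-average bound is an analogue of the duality estimate for such equations in [11]. Exponents that depend on an ellipticity ratio appear in the Barenblatt equation [12] and for controlled martingales [13]. Choosing a self-similar solution first and its coefficients afterwards is a standard way to build singular solutions of parabolic equations [11], [14]. Quadratic storage functions are combined with sector inequalities as in [15]. The contribution here is an explicit storage function and an explicit trajectory on a finite network that match up to an absolute constant.

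Section II reduces D-MAP to a linear recursion and explains how to realize a prescribed trajectory with Gaussian likelihoods. Section III characterizes the average error (Theorem 1) and the peak error (Theorem 2). Section IV gives the lower bound in fixed dimension and extends it to other primal-dual methods with network-independent parameters (Theorem 3). Section V concludes.

## II. Problem Formulation

Consider a connected undirected network of $K\ge2$ sensors. Sensor $k$ holds a vector $\mathbf s_k\in\mathbb R^J$, which stacks the signal over the estimation window. It also holds a log-likelihood $f_k(\mathbf s_k,t)$, which includes its share of the prior. We take $f_k(\cdot,t)$ to be twice continuously differentiable, with

$$\frac1M\mathbf I\preceq-\nabla^2f_k(\mathbf s_k,t)\preceq\frac1m\mathbf I,\qquad \kappa=\frac Mm>1. \tag{3}$$

Let $\mathbf C$ be the edge incidence matrix, replicated with $J\times J$ identity blocks, and let $\mathbf L=\mathbf C^T\mathbf C$. Write $f_0(\mathbf s,t)=\sum_kf_k(\mathbf s_k,t)$. The maximizer $\mathbf s^*(t)$ of $f_0(\mathbf s,t)$ subject to $\mathbf{Cs}=\mathbf 0$ consists of $K$ copies of the centralized MAP estimate. D-MAP is the iteration

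$$\begin{aligned}\mathbf s(t)&=\arg\max_{\mathbf s}\ f_0(\mathbf s,t)+\boldsymbol\lambda(t)^T\mathbf{Cs},\\ \boldsymbol\lambda(t+1)&=\boldsymbol\lambda(t)-\epsilon\,\mathbf{Cs}(t),\qquad\boldsymbol\lambda(0)=\mathbf 0.\end{aligned} \tag{4}$$

### A. Error Recursion

Let $\mathbf d(t)=\nabla f_0(\mathbf s^*(t),t)$. By optimality, $\mathbf d(t)\in\operatorname{Im}(\mathbf C^T)=\operatorname{Im}(\mathbf L)$. Define the drift $\boldsymbol\Delta(t)=\mathbf d(t)-\mathbf d(t-1)$, with $\boldsymbol\Delta(0)=\mathbf d(0)$. The estimation error and the price error are

$$\mathbf r(t)=\mathbf s(t)-\mathbf s^*(t),\qquad \mathbf e(t)=\mathbf C^T\boldsymbol\lambda(t)+\mathbf d(t)\in\operatorname{Im}(\mathbf L).$$

The first line of (4) gives $\mathbf e(t)=\nabla f_0(\mathbf s^*(t),t)-\nabla f_0(\mathbf s(t),t)$. Let $\mathbf A(t)$ be the inverse of the average of $-\nabla^2f_0$ over the segment from $\mathbf s^*(t)$ to $\mathbf s(t)$. It is symmetric and block diagonal, with $m\mathbf I\preceq\mathbf A(t)\preceq M\mathbf I$. Since $\mathbf{Ls}^*(t)=\mathbf 0$,

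$$\mathbf r(t)=\mathbf A(t)\mathbf e(t),\qquad \mathbf e(t+1)=\mathbf e(t)-\epsilon\mathbf{Lr}(t)+\boldsymbol\Delta(t+1), \tag{5}$$

with $\mathbf e(0)=\boldsymbol\Delta(0)$.

### B. Gaussian Model With Time-Varying Noise Covariance

To reverse this reduction, define for $\mathbf e,\mathbf r\in\mathbb R^J$

$$Q(\mathbf e,\mathbf r)=(M+m)\,\mathbf e^T\mathbf r-\|\mathbf r\|^2-mM\|\mathbf e\|^2. \tag{6}$$

**Lemma 1:** If $Q(\mathbf e,\mathbf r)\ge0$, there is a symmetric $\mathbf A$ with $m\mathbf I\preceq\mathbf A\preceq M\mathbf I$ and $\mathbf{Ae}=\mathbf r$.

*Proof:* Let $\mathbf w=\mathbf r-\frac{M+m}2\mathbf e$. The hypothesis says that $\|\mathbf w\|\le\frac{M-m}2\|\mathbf e\|$. If $\mathbf w=\mathbf 0$, take $\mathbf A=\frac{M+m}2\mathbf I$. Otherwise add $(\|\mathbf w\|/\|\mathbf e\|)\mathbf U$ to this matrix, where $\mathbf U$ is the identity or a reflection and maps $\mathbf e/\|\mathbf e\|$ to $\mathbf w/\|\mathbf w\|$. ∎

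Take any sequences $\mathbf e(t)\in\operatorname{Im}(\mathbf L)$ and $\mathbf r(t)$ with $Q(\mathbf e_k(t),\mathbf r_k(t))\ge0$ at every sensor and time. Choose $\mathbf A_k(t)$ by Lemma 1, define $\boldsymbol\Delta(t)$ by (5), and let $\mathbf d(t)=\sum_{i\le t}\boldsymbol\Delta(i)$. Set

$$f_k(\mathbf s_k,t)=-\tfrac12\big(\mathbf s_k-\mathbf x_k(t)\big)^T\mathbf A_k(t)^{-1}\big(\mathbf s_k-\mathbf x_k(t)\big),\qquad \mathbf x_k(t)=\mathbf A_k(t)\mathbf d_k(t). \tag{7}$$

This is the log-likelihood of an observation $\mathbf x_k(t)$ in Gaussian noise with known covariance $\mathbf A_k(t)$. Its gradient at the origin is $\mathbf d_k(t)$, and these gradients sum to zero, so $\mathbf s^*(t)=\mathbf 0$. By induction, D-MAP applied to (7) has exactly the prescribed errors. To construct an example, it therefore suffices to check the sign of $Q$ and the size of the drift.

### C. Ring Networks

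For a ring of $K\ge3$ sensors, the distinct nonzero eigenvalues of $\mathbf L$ are $\mu_j=4\sin^2(\pi j/K)$, $1\le j\le\lfloor K/2\rfloor$. Concavity of the sine gives

$$\sqrt{\mu_{j+1}}-\sqrt{\mu_j}\le\sqrt{\mu_1},\qquad \mu_{j+1}/\mu_j\le(1+1/j)^2. \tag{8}$$

Group the coordinates of $\mathbb R^J$ into planes and identify each plane with $\mathbb C$. The *mode of frequency $j$* in a given plane is the vector whose $k$th block equals $K^{-1/2}\exp(2\pi\mathrm i jk/K)$ in that plane and vanishes elsewhere. It is a unit eigenvector of $\mathbf L$ with eigenvalue $\mu_j$, and all of its blocks have the same length.

With $\omega$ as in (2), put $a=(1+\omega)/2$ and $b=(1-\omega)/2$. Then

$$a+b=1,\quad a-b=a^2-b^2=\omega,\quad \frac ab=\frac{M+m}{2\sqrt{mM}},\quad \Big(\frac{M-m}{M+m}\Big)^2=\frac{\omega}{a^2}. \tag{9}$$

Suppose that the modes $\mathbf v_j$ lie in different planes, and let $\mathbf e=\sum_je_j\mathbf v_j$ and $\mathbf r=\sqrt{mM}\sum_jr_j\mathbf v_j$ with real coefficients. Then at every sensor

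$$Q(\mathbf e_k,\mathbf r_k)=\frac{mM}K\sum_j\Big(\frac{2a}b\,e_jr_j-e_j^2-r_j^2\Big). \tag{10}$$

The $K$ local constraints thus reduce to one. An individual mode may contribute a negative term, and may even grow, if the other modes compensate for it.

## III. Convergence Properties

We work under the hypotheses of [1], with the curvature conditions written for concave functions.

(A1) The network is connected. The smallest and largest nonzero eigenvalues of $\mathbf L$ are $\gamma^2$ and $\Gamma^2$.

(A2) The log-likelihoods satisfy (3).

(A3) The stepsize satisfies $0<\epsilon\le1/(M\Gamma^2)$.

(A4) We have $\mathbb E\|\mathbf d(0)\|<\infty$ and $\mathbb E\big[\|\boldsymbol\Delta(t+1)\|\,\big|\,\mathbf x(0:t)\big]\le\delta$ for all $t\ge0$, where $\mathbf x(0:t)$ denotes the observations up to time $t$.

For a given network and given $J,m,M,\epsilon,\delta$, define

$$\mathcal E_{\inf}=\sup\,\liminf_{t\to\infty}\mathbb E\|\mathbf r(t)\|,\qquad \mathcal E_{\sup}=\sup\,\limsup_{t\to\infty}\mathbb E\|\mathbf r(t)\|,$$

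where the suprema run over all problems that satisfy (A2) and (A4). The first quantity is the one bounded in [1]. The second governs guarantees that must hold at every sufficiently late time.

**Theorem 1:** Under (A1)–(A4),

$$\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathbf r(t)\|\le\frac{2\sqrt\kappa\,\delta}{\epsilon\gamma^2}, \tag{11}$$

and $\liminf_t\|\mathbf r(t)\|$ satisfies the same bound almost surely. If $J\ge2$, then on every connected network

$$\frac{\sqrt\kappa\,\delta}{2\epsilon\gamma^2}\le\mathcal E_{\inf}\le\frac{2\sqrt\kappa\,\delta}{\epsilon\gamma^2}. \tag{12}$$

*Proof:* See Section III-A. ∎

Theorem 1 removes the factor $\Gamma/\gamma$ from (1). Our main result shows that a fractional power of this factor returns when the error must be small at all late times.

**Theorem 2:** Under (A1)–(A4), on every network and in every dimension,

$$\mathcal E_{\sup}\le120\,\frac{\kappa\delta}{\epsilon\gamma^2}\Big(\frac\Gamma\gamma\Big)^{\omega}. \tag{13}$$

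Conversely, there is an absolute constant $c>0$ such that for every ring with $K\ge3$, every $J\ge K+2$, every $\kappa>1$, and every stepsize satisfying (A3),

$$\mathcal E_{\sup}\ge c\,\frac{\kappa\delta}{\epsilon\gamma^2}\Big(\frac\Gamma\gamma\Big)^{\omega}. \tag{14}$$

The lower bound is achieved by a deterministic problem of the form (7) with $\mathbf s^*(t)=\mathbf 0$ for all $t$.

*Proof:* See Sections III-B and III-C. ∎

At $\epsilon=1/(M\Gamma^2)$, both bounds have order $M\kappa\delta(\Gamma/\gamma)^{2+\omega}$. Smaller stepsizes only increase them. Since the centralized estimate in the example never moves, adding a bound on its drift, as in [4], [5], [7], would not improve the result.

**Remark 1:** The examples are worst cases for (A1)–(A4), with chosen observations and covariances. We do not claim that they are typical of a stationary model. The variation of the curvature is essential. If $\mathbf A(t)=\mathbf A$ is constant, the nonzero eigenvalues of $\epsilon\mathbf A^{1/2}\mathbf L\mathbf A^{1/2}$ lie in $[\epsilon m\gamma^2,1]$. Each undriven step of (5) then contracts $\|\mathbf A^{1/2}\mathbf e\|$ by $1-\epsilon m\gamma^2$, which gives $\limsup_t\mathbb E\|\mathbf r(t)\|\le\kappa\delta/(\epsilon\gamma^2)$.

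In the proofs we abbreviate $\chi=\Gamma^2/\gamma^2$ and $\vartheta=\epsilon m\gamma^2$.

### A. Proof of Theorem 1

Write $\mathbf e(t)=\mathbf L^{1/2}\mathbf u(t)$ with $\mathbf u(t)\in\operatorname{Im}(\mathbf L)$, and let $\mathbf S=\epsilon\mathbf L^{1/2}\mathbf A(t)\mathbf L^{1/2}$. Without drift, (5) maps $\mathbf u$ to $(\mathbf I-\mathbf S)\mathbf u$. On $\operatorname{Im}(\mathbf L)$ we have $\vartheta\mathbf I\preceq\mathbf S\preceq\mathbf I$, so

$$\|(\mathbf I-\mathbf S)\mathbf u\|\le(1-\vartheta)\|\mathbf u\|. \tag{15}$$

We also have $\|(\mathbf I-\mathbf S)\mathbf u\|^2\le\|\mathbf u\|^2-\mathbf u^T\mathbf{Su}$. The quantity $\mathbf u^T\mathbf{Su}=\epsilon\,\mathbf e^T\mathbf{Ae}$ is at least $\vartheta\|\mathbf u\|^2$ and at least $\epsilon\|\mathbf r\|^2/M$. It is therefore at least their geometric mean, $(\epsilon\gamma/\sqrt\kappa)\|\mathbf u\|\|\mathbf r\|$. Using $\sqrt{1-x}\le1-x/2$ and restoring the drift yields

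$$\|\mathbf u(t+1)\|\le\|\mathbf u(t)\|-\frac{\epsilon\gamma}{2\sqrt\kappa}\|\mathbf r(t)\|+\frac{\|\boldsymbol\Delta(t+1)\|}\gamma. \tag{16}$$

Taking expectations and summing proves (11), and hence the upper bound in (12).

For the almost sure statement we use a stopping time, as in [1]. Fix $t_0$ and $\eta>0$. Let $t_1\ge t_0$ be the first time at which $\|\mathbf r(t)\|\le2\sqrt\kappa\delta/(\epsilon\gamma^2)+\eta$. For $t_0\le t<t_1$, (16) shows that the nonnegative process $\|\mathbf u(t)\|$ decreases in conditional expectation by at least $\epsilon\gamma\eta/(2\sqrt\kappa)$ per step. Thus $\mathbb E\,t_1<\infty$. The claim follows because $t_0$ and $\eta$ are arbitrary.

For the lower bound, place a real unit eigenvector of the graph Laplacian with eigenvalue $\gamma^2$ in one coordinate plane. Let $\mathbf e(t)$ and $\mathbf r(t)$ be its complex multiples by $e(t)$ and $\zeta e(t)$, where

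$$|\zeta|=\sqrt{mM},\qquad \operatorname{Re}\zeta=\frac{2mM}{M+m}.$$

Then $Q=0$ at every sensor. Write $1-\epsilon\gamma^2\zeta=\varrho\exp(\mathrm i\psi)$ with $\varrho\ge0$. By (A3) we have $\varrho<1$, and taking real parts gives $1-\varrho\le\epsilon\gamma^2\operatorname{Re}\zeta$. The drift $\delta\exp(\mathrm i\psi t)$ produces $|e(t)|=\delta(1+\varrho+\dots+\varrho^t)$. Hence

$$\lim_{t\to\infty}\|\mathbf r(t)\|=\frac{|\zeta|\delta}{1-\varrho}\ge\frac{(M+m)\,\delta}{2\sqrt{mM}\,\epsilon\gamma^2}\ge\frac{\sqrt\kappa\,\delta}{2\epsilon\gamma^2}.$$

Section II-B turns this trajectory into an admissible problem. ∎

### B. Proof of the Upper Bound in Theorem 2

We measure the price error in a norm that depends on the time remaining until the error is evaluated. For $\sigma\in(0,1)$ and $\tau\ge4/b$, define

$$z_\tau(\sigma)=\sigma^2+a\sigma(1-\sigma)+\frac{a^2}\tau(1-\sigma)^2,\qquad g_\tau=1-\frac{2b}\tau+\frac{14}{\tau^2}.$$

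**Lemma 2:** For all such $\sigma,\tau$ and all real $e,w$,

$$\frac{\big((1-\sigma)e-\sigma w\big)^2}{z_\tau(\sigma)}+\frac{\omega}{a^2}e^2-w^2\le g_\tau\frac{e^2}{z_{\tau+1}(\sigma)}. \tag{17}$$

*Proof:* See Appendix A. ∎

Summing (17) over the spectrum bounds the response to a single drift increment.

**Lemma 3:** Assume (A1) and (A3). Let $\mathbf e(0)\in\operatorname{Im}(\mathbf L)$ and $\mathbf e(t+1)=(\mathbf I-\epsilon\mathbf{LA}(t))\mathbf e(t)$, where the $\mathbf A(t)$ are arbitrary symmetric matrices with spectra in $[m,M]$. Then for all $T\ge0$,

$$\|\mathbf e(T)\|\le22\,\chi^{\omega/2}\big(\vartheta(T+1)\big)^{-b}\exp(-\vartheta T/2)\,\|\mathbf e(0)\|. \tag{18}$$

*Proof:* Use an orthonormal eigenbasis of $\mathbf L$ on $\operatorname{Im}(\mathbf L)$, and let $\sigma_i$ be the corresponding eigenvalues of $\epsilon\frac{M+m}2\mathbf L$. They lie in $(0,1)$, and $\sigma_{\max}=\chi\sigma_{\min}\ge\chi\vartheta$.

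Write $\mathbf{Ae}=\frac{M+m}2(\mathbf e+\mathbf w)$. By (9), $\|\mathbf w\|^2\le(\omega/a^2)\|\mathbf e\|^2$. One step maps the coordinate $e_i$ to $(1-\sigma_i)e_i-\sigma_iw_i$. With $V_\tau(\mathbf e)=\sum_ie_i^2/z_\tau(\sigma_i)$, summing (17) gives

$$V_\tau(\mathbf e(t+1))\le g_\tau V_{\tau+1}(\mathbf e(t)). \tag{19}$$

Set $\tau_0=4/(b\sigma_{\max})\ge8$. Then $z_{\tau_0}(\sigma_i)\le2\sigma_{\max}$, and $z_\tau(\sigma)\ge\sigma/2$ for every $\tau$. Apply (19) to the last $n$ steps and (15) to the first $T-n$ steps. With $G_n=\prod_{j=0}^{n-1}g_{\tau_0+j}$, this yields

$$\|\mathbf e(T)\|^2\le4\sigma_{\max}G_n\sum_i\frac{e_i(T-n)^2}{\sigma_i}\le4\chi\,G_n(1-\vartheta)^{2(T-n)}\|\mathbf e(0)\|^2.$$

To bound $G_n$, use $1+x\le\exp(x)$, $\sum_{j\ge0}(\tau_0+j)^{-2}\le1/7$, and $(4/b)^{2b}\le8$ for $b\le1/2$:

$$G_n\le\exp(2)\Big(\frac{\tau_0}{\tau_0+n}\Big)^{2b}\le8\exp(2)\big(\chi\vartheta(\tau_0+n)\big)^{-2b}.$$

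Take $n=\lfloor T/2\rfloor$, so that $\tau_0+n\ge(T+1)/2$ and $2(T-n)\ge T$. Since $1-2b=\omega$ and $64\exp(2)<22^2$, we obtain (18). ∎

Along any realization, (5) expresses $\mathbf e(t)$ as a sum of undriven solutions started from $\boldsymbol\Delta(0),\dots,\boldsymbol\Delta(t)$. The bound (18) holds for every sequence of matrices, so their dependence on the data does not matter. Comparison with an integral gives

$$\sum_{T\ge0}\big(\vartheta(T+1)\big)^{-b}\exp(-\vartheta T/2)\le\frac{\exp(1/2)}\vartheta\int_0^\infty v^{-b}\exp(-v/2)\,dv\le\frac{5.3}\vartheta,$$

because the integral is at most $2+2\exp(-1/2)$. The contribution of $\boldsymbol\Delta(0)$ vanishes as $t\to\infty$. Thus $\limsup_t\mathbb E\|\mathbf e(t)\|\le120\chi^{\omega/2}\delta/\vartheta$, and $\|\mathbf r\|\le M\|\mathbf e\|$ proves (13). ∎

### C. Proof of the Lower Bound in Theorem 2

The example alternates between two phases. In the *loading* phase, the drift builds a price error of order $\delta/\vartheta$ in the slow modes. In the *cascade*, there is no drift, and the covariances move this error to faster modes while increasing its norm. In this subsection, $\lesssim$ and $\gtrsim$ hide absolute constants only.

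The cascade is built from the profile $X(u)=(u+b)\exp(-u)$, whose derivative is $X'(u)=(a-u)\exp(-u)$. For integers $n\ge2$ and real $p>0$, define

$$X_n(p)=X(pn),\qquad D_n(p)=\frac{X(pn)-X(p(n-1))}p=\int_{n-1}^nX'(p\tau)\,d\tau,$$

$$F_n=\frac{2a}bX_nD_n-X_n^2-D_n^2=\frac{2\omega}bX_nD_n-(X_n-D_n)^2. \tag{20}$$

We have $|X|,|X'|\le1$ on $[0,\infty)$, and $|X^{(i)}(u)|\lesssim\exp(-u/2)$ for $i\le3$. Consequently,

$$|X_n^{(i)}(p)|+|D_n^{(i)}(p)|\lesssim n^i\exp(-pn/4),\qquad i=0,1,2. \tag{21}$$

The next lemma says that a continuum of modes, weighted by $p^{\omega-1}$, makes (10) nonnegative.

**Lemma 4:** For every $n\ge2$, $\int_0^\infty F_n(p)\,p^{\omega-1}dp\ge0$.

*Proof:* Expanding both sides and using (9) shows that

$$\big(2aXX'-bX^2-bX'^2\big)u^{\omega-1}=\frac d{du}\Big[u^\omega(u+b)\exp(-2u)\Big]. \tag{22}$$

Indeed, both sides equal $(b\omega+2\omega u-2u^2)u^{\omega-1}\exp(-2u)$. The left side therefore integrates to zero over $(0,\infty)$.

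The inequality $2x(x-y)\ge x^2-y^2$ and Jensen's inequality give

$$2X_nD_n\ge\int_{n-1}^n2X(p\tau)X'(p\tau)\,d\tau,\qquad D_n^2\le\int_{n-1}^nX'(p\tau)^2\,d\tau.$$

Moreover, $\int_0^\infty X(p\tau)^2p^{\omega-1}dp$ is proportional to $\tau^{-\omega}$, so on $[n-1,n]$ it is smallest at $\tau=n$. Combining these three facts,

$$\int_0^\infty F_n\,p^{\omega-1}dp\ge\int_{n-1}^n\tau^{-\omega}d\tau\int_0^\infty\Big(\frac{2a}bXX'-X^2-X'^2\Big)u^{\omega-1}du=0.\qquad∎$$

We now replace the continuum by the spectrum of the ring. Assume for the moment that $\chi>4$. Put $p_j=\epsilon\sqrt{mM}\mu_j$, and let $\bar p=\chi p_1<1$ be the largest of these numbers. Set

$$n_0=\lceil1/\bar p\rceil,\qquad N=\lfloor1/p_1\rfloor.$$

Then $p_1<1/4$ and $2\le n_0\le2/\bar p<1/(2p_1)\le N$. Let $h_j$ be the piecewise linear function on $[p_1,\bar p]$ that equals one at $p_j$ and zero at the other nodes. Define the weights

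$$q_j=\int_{p_1}^{\bar p}h_j(p)\,\omega p^{\omega-1}dp.$$

For any function $\varphi$, the sum $\sum_jq_j\varphi(p_j)$ is the integral of its linear interpolant against $\omega p^{\omega-1}dp$.

**Lemma 5:** There is an absolute constant $c_0\ge1$ such that for all $n>n_0$,

$$\sum_jq_jF_n(p_j)\ge-c_0\,\frac{2\omega}b\,p_1^\omega.$$

*Proof:* If $p\ge\bar p$, then $p(n-1)\ge1$, so $D_n(p)\le0$ and $F_n(p)\le0$. For all $p$, (20) gives $F_n(p)\le2\omega/b$. Lemma 4 therefore implies

$$\int_{p_1}^{\bar p}F_n(p)\,\omega p^{\omega-1}dp\ge-\frac{2\omega}b\,p_1^\omega.$$

By (8), $p_{j+1}\le4p_j$ and $(p_{j+1}-p_j)^2\le9p_1p_j$. By (21), $|F_n''(p)|\lesssim b^{-1}n^2\exp(-pn/2)$. The interpolation error at $p$ is thus $\lesssim b^{-1}p_1pn^2\exp(-pn/8)$. Since $p^{\omega-1}\le p_1^{\omega-1}$ for $p\ge p_1$, its weighted integral is

$$\lesssim\frac\omega b\,p_1^\omega\int_0^\infty pn^2\exp(-pn/8)\,dp\lesssim\frac\omega b\,p_1^\omega.\qquad∎$$

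*The cascade.* For $1\le j\le\lfloor K/2\rfloor$, let $\mathbf v_j$ be a mode of frequency $j$. Let $\mathbf v_0$ be one more mode of frequency 1. Since $J\ge K+2$, all of them can be placed in different planes. Let $n$ count down from $N$ to $n_0$, set $e_0(n)=\sqrt{c_0p_1^\omega}\,(1-p_1)^{-n}$, and define

$$\begin{aligned}\hat{\mathbf e}(n)&=e_0(n)\mathbf v_0+\sum_{j\ge1}\sqrt{q_j}\,X_n(p_j)\mathbf v_j,\\ \hat{\mathbf r}(n)&=\sqrt{mM}\Big(e_0(n)\mathbf v_0+\sum_{j\ge1}\sqrt{q_j}\,D_n(p_j)\mathbf v_j\Big).\end{aligned} \tag{23}$$

By the definition of $D_n$, we have $\hat{\mathbf e}(n-1)=\hat{\mathbf e}(n)-\epsilon\mathbf L\hat{\mathbf r}(n)$. This is the second equation of (5) with zero drift. The mode $\mathbf v_0$ contributes $(2\omega/b)e_0(n)^2\ge c_0(2\omega/b)p_1^\omega$ to the sum in (10). By Lemma 5, $Q\ge0$ at every sensor for $n_0<n\le N$.

*Size at the end.* Since $p_j/\bar p\le p_jn_0\le2$, we have $X_{n_0}(p_j)\gtrsim p_j/\bar p+b$. The function $(p/\bar p+b)^2$ is convex, so it lies below its interpolant. The term $e_0(n_0)^2\ge p_1^\omega$ accounts for the interval $[0,p_1]$. Jensen's inequality then gives

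$$\|\hat{\mathbf e}(n_0)\|^2\gtrsim\int_0^{\bar p}\Big(\frac p{\bar p}+b\Big)^2\omega p^{\omega-1}dp\ge\bar p^{\,\omega}\Big(\frac\omega{1+\omega}+b\Big)^2\ge\frac{\bar p^{\,\omega}}4. \tag{24}$$

*Size at the start.* Since $p_1N\ge1/2$, we have $(p_j/p_1)^2X_N(p_j)^2\lesssim\exp(-p_j/(4p_1))$. Because $p_{j+1}\le4p_j$, the interpolant of these values is $\lesssim\exp(-p/(16p_1))$, and its weighted integral is $\lesssim p_1^\omega$. Also $e_0(N)^2\le16c_0p_1^\omega$. As $\epsilon m\mu_j=\vartheta p_j/p_1$, we conclude that

$$\epsilon m\|\mathbf L\hat{\mathbf e}(N)\|\lesssim\vartheta\,p_1^{\omega/2}. \tag{25}$$

Rescale the cascade so that its initial state $\bar{\mathbf e}$ satisfies $\epsilon m\|\mathbf L\bar{\mathbf e}\|=\delta/2$. By (24) and (25), its final state has norm $\gtrsim\chi^{\omega/2}\delta/\vartheta$. If $\chi\le4$, the same conclusion holds with $\bar{\mathbf e}=\delta\mathbf v_0/(2\vartheta)$ and a cascade with no steps.

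At the final state, choose $\mathbf r=M\mathbf e$ for one step, again with zero drift. The estimation error at this time is $\gtrsim M\chi^{\omega/2}\delta/\vartheta$, which is the order claimed in (14).

*Loading.* It remains to reach $\bar{\mathbf e}$ from an arbitrary state $\mathbf e'\in\operatorname{Im}(\mathbf L)$. Let $\mathbf P=\mathbf I-\epsilon m\mathbf L$, and prescribe

$$\mathbf e(i)=(1-i/T)\mathbf P^i\mathbf e'+(i/T)\bar{\mathbf e},\qquad0\le i\le T,$$

with $\mathbf r(i)=m\mathbf e(i)$ for $i<T$. The required drift is

$$\mathbf e(i+1)-\mathbf{Pe}(i)=\frac{\bar{\mathbf e}-\mathbf P^{i+1}\mathbf e'}T+\frac iT\,\epsilon m\mathbf L\bar{\mathbf e}.$$

Its norm is at most $(\|\bar{\mathbf e}\|+\|\mathbf e'\|)/T+\delta/2$, which is at most $\delta$ for large $T$.

Start from $\mathbf e'=\mathbf 0$ and repeat the loading, the cascade, and the final step forever. Section II-B gives a deterministic admissible problem on which the large error recurs infinitely often. This proves (14). ∎

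## IV. Fixed Dimension and Other Primal-Dual Methods

The example above uses one plane per frequency. At any given time, however, most of the error lies in a bounded range of scales. Planes can therefore be reused at the cost of an arbitrarily small loss in the exponent. This loss also leaves enough slack to absorb the terms that distinguish D-MAP from other methods.

Consider, on rings, methods of the form

$$\begin{aligned}\nabla f_0(\mathbf s(t),t)+\mathbf y(t)&=(\mathcal B\mathbf s)(t),\\ \mathbf y(t+1)&=\mathbf y(t)-\epsilon\mathbf L^\ell\mathbf s(t),\end{aligned} \tag{26}$$

where $\ell\in\{1,2\}$ and

$$(\mathcal B\mathbf s)(t)=\mathbf B_0\mathbf{Ls}(t)+\mathbf B_1\big(\mathbf s(t)-\mathbf s(t-1)\big)+\mathbf B_2\big(\mathbf s(t+1)-\mathbf s(t)\big).$$

The $\mathbf B_i$ are real polynomials in $\mathbf L$. Their coefficients and $\epsilon>0$ do not depend on $K$. We require either that $\mathbf B_2$ is invertible, or that $\mathbf B_2=\mathbf 0$ and $\mathbf B_0\mathbf L+\mathbf B_1\succeq\mathbf 0$. In both cases the iterates are uniquely determined by the initial state, which we take to be zero.

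Call the method *consistent* if $\mathbf s(t)\to\mathbf s^*$ on every time-invariant problem whose local Hessians all equal $-\mathbf I/m$, from any state with $\mathbf y\in\operatorname{Im}(\mathbf L)$.

The following methods have the form (26). The last two use the mixing matrix $\mathbf I-\nu\mathbf L$ and the primal stepsize $\alpha$.

| Method | $\ell$ | $\epsilon$ | $\mathbf B_0$ | $\mathbf B_1$ | $\mathbf B_2$ |
|---|---|---|---|---|---|
| D-MAP [1] | 1 | $\epsilon$ | $0$ | $0$ | $0$ |
| Decentralized ADMM [5] | 1 | $\epsilon$ | $\epsilon$ | $\epsilon(4\mathbf I-\mathbf L)$ | $0$ |
| EXTRA [16] | 1 | $\nu/(2\alpha)$ | $\nu/\alpha$ | $0$ | $1/\alpha$ |
| Gradient tracking [17] | 2 | $\nu^2/\alpha$ | $2\nu/\alpha$ | $0$ | $1/\alpha$ |

For these methods, consistency amounts to the stability of a polynomial of degree at most two for each eigenvalue of $\mathbf L$. It holds for D-MAP if $\epsilon\le1/(4M)$, for ADMM with any $\epsilon>0$, and for the other two if $0<\nu\le1/4$ and $0<\alpha<m/2$. We define $\mathcal E_{\sup}$ for any method (26) as in Section III.

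**Theorem 3:** Let $0<\omega'<\omega$. There is a dimension $J$, depending only on $\kappa$ and $\omega'$, with the following property. For every consistent method (26) with parameters independent of $K$, there are $c>0$ and $K_0$ such that on all rings with $K\ge K_0$,

$$\mathcal E_{\sup}\ge c\,\delta\,(\Gamma/\gamma)^{\ell(2+\omega')}. \tag{27}$$

The constants $c$ and $K_0$ depend only on $m$, $M$, $\omega'$, and the method.

*Proof:* See Appendix B. ∎

In particular, the exponent in (13) cannot be lowered even if the constant may depend arbitrarily on $J$ and $\kappa$. For the other methods we prove only a lower bound. It does not cover parameters tuned to the spectral gap, such as the stepsizes in [7].

## V. Conclusion

This paper determined the worst-case tracking error of D-MAP under the hypotheses of [1]. The average error has order $\sqrt\kappa\,\delta/(\epsilon\gamma^2)$ on every connected network when $J\ge2$. The peak error is at most of order $\kappa\delta(\Gamma/\gamma)^\omega/(\epsilon\gamma^2)$, and rings attain this order when $J\ge K+2$. The fractional power arises because changing curvature can transfer a slowly accumulated price error to fast network modes and amplify it along the way. The same effect occurs in fixed dimension for ADMM, EXTRA, and gradient tracking with stable, network-independent parameters. We have not determined the exact exponent in a prescribed small dimension, such as $J=1$.

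## Appendix A
## Proof of Lemma 2

By the Cauchy–Schwarz inequality,

$$\frac{\big((1-\sigma)e-\sigma w\big)^2}{z_\tau(\sigma)}\le\frac{(1-\sigma)^2e^2}{z_\tau(\sigma)-\sigma^2}+w^2.$$

Put $\xi=\sigma/(1-\sigma)$, $x=1/\tau\le b/4$, $x'=x/(1+x)$, and $g=g_\tau=1-2bx+14x^2$. It suffices to prove that

$$\frac1{a(\xi+ax)}+\frac\omega{a^2}\le\frac{g(1+\xi)^2}{\xi^2+a\xi+a^2x'}.$$

After clearing denominators, this says that the cubic

$$ga^2(\xi+ax)(1+\xi)^2-\big(a(1+\omega x)+\omega\xi\big)\big(\xi^2+a\xi+a^2x'\big)=\sum_{i=0}^3\beta_i\xi^i$$

is nonnegative for $\xi>0$. By (9), its coefficients satisfy

$$\begin{aligned}
\beta_0&=a^3x\Big(g-1+\frac{2bx}{1+x}\Big)\ge a^3(14-2b)x^3\ge0,\\
\beta_1&=a^2\big(g(1+2ax)-1-\omega x-\omega x'\big)\ge a^2(14-4ab)x^2\ge13a^2x^2,\\
\beta_2&=ga^2(2+ax)-2a^2-a\omega x\ge ab^2x-2a^2bx(2+ax)\ge-5a^2bx,\\
\beta_3&=ga^2-\omega\ge b^2-2a^2bx\ge b^2/2.
\end{aligned}$$

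Hence $\beta_1+\beta_3\xi^2\ge\sqrt{26}\,abx\,\xi\ge-\beta_2\xi$, and the cubic is nonnegative. ∎

## Appendix B
## Proof of Theorem 3

*Step 1: Slack.* Build $X$, $X_n$, and $D_n$ from $a'=(1+\omega')/2$ and $b'=(1-\omega')/2$. Let $\tilde F_n$ be the corresponding function (20). Let $F_n=(2a/b)X_nD_n-X_n^2-D_n^2$, with the original $a$ and $b$. For $\theta=ab'/(a'b)>1$,

$$F_n=\theta\tilde F_n+(\theta-1)(X_n^2+D_n^2).$$

Define $\varphi_n(v)=\exp(\omega'v)F_n(\exp(v)/n)$. Lemma 4, applied with $\omega'$, gives

$$\int_{\mathbb R}\varphi_n(v)\,dv\ge(\theta-1)\int_0^\infty X(u)^2u^{\omega'-1}du=:4c_1>0.$$

By (21), $|\varphi_n|$ and $|\varphi_n'|$ are bounded by a multiple of $\exp(\omega'v-\exp(v)/4)$, uniformly in $n\ge2$. A Riemann sum with cells of length $h$ differs from the integral by at most $h\int|\varphi_n'|$. Fix $h\in(0,1)$, depending only on $\kappa$ and $\omega'$, so that every such sum is at least $3c_1$.

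*Step 2: Reusing planes.* Let $p_j=\epsilon\sqrt{mM}\mu_j^\ell$. For large $K$, let $\underline p$ be its value at $j=\lceil4/h\rceil$ and let $\bar p$ be its largest value. By (8), consecutive values of $\ln p_j$ in this range differ by less than $h$.

Starting at $\ln\underline p$, fill $[\ln\underline p,\ln\bar p]$ with consecutive half-open cells of length $h$, and discard the incomplete last cell. Choose one value $\ln p_{j_i}$ in the $i$th cell, and write $\pi_i=p_{j_i}$.

For a number $H$ to be fixed, take $P=\lceil2H/h\rceil+2$ planes, so that $J=2P$. Let $\mathbf v_i$ be the mode of frequency $j_i$ in plane $i\bmod P$. Define

$$\hat{\mathbf e}(n)=\sum_i\sqrt{h\pi_i^{\omega'}}\,X_n(\pi_i)\mathbf v_i,\qquad \hat{\mathbf r}(n)=\sqrt{mM}\sum_i\sqrt{h\pi_i^{\omega'}}\,D_n(\pi_i)\mathbf v_i.$$

Then $\hat{\mathbf e}(n-1)=\hat{\mathbf e}(n)-\epsilon\mathbf L^\ell\hat{\mathbf r}(n)$.

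Call $i$ *active* at $n$ if $|\ln(n\pi_i)|\le H$. Active modes lie in different planes. By (21), the $i$th coefficients of $\hat{\mathbf e}$ and $\hat{\mathbf r}/\sqrt{mM}$ are bounded by a multiple of

$$n^{-\omega'/2}(n\pi_i)^{\omega'/2}\exp(-n\pi_i/4).$$

There is one $\ln\pi_i$ per cell, so the absolute values of all coefficients sum to $O(n^{-\omega'/2})$. Those of the inactive modes sum to $o(1)\,n^{-\omega'/2}$ as $H\to\infty$. Both estimates are uniform in $n$, $K$, and the method.

Suppose that $n\ge2$ and $\exp(H+1)/\bar p\le n\le\exp(-H)/\underline p$. The cells, shifted by $\ln n$, then cover $[-H,H]$. For the active modes alone, the sum in (10) equals

$$n^{-\omega'}h\sum_{i\text{ active}}\varphi_n(\ln(n\pi_i))\ge\big(3c_1-o(1)\big)n^{-\omega'},$$

because it is a Riemann sum from Step 1 with its tails removed. Every block of every mode has length $K^{-1/2}$. Restoring the inactive modes therefore changes $Q$ at any sensor by at most $o(1)\,mMn^{-\omega'}/K$. Fix $H$, depending only on $\kappa$ and $\omega'$, so that throughout this range of $n$,

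$$Q\big(\hat{\mathbf e}_k(n),\hat{\mathbf r}_k(n)\big)\ge2c_1mM\,n^{-\omega'}/K\quad\text{for all }k. \tag{28}$$

This fixes $J$. From now on, constants may also depend on $m$, $M$, and the method, but not on $K$.

*Step 3: Absorbing $\mathcal B$.* Let $\mathcal B$ act in forward time, in which $n$ decreases. For $n\ge4$, the bound on $X''$ gives $|D_{n\pm1}(p)-D_n(p)|=O(p\exp(-pn/4))$. Also $\mu_{j_i}+\pi_i=O(\sqrt{\pi_i})$, and the polynomials defining $\mathcal B$ are bounded on $[0,4]$. Summing over the cells as before,

$$\|(\mathcal B\hat{\mathbf r})_k(n)\|=O\big(K^{-1/2}n^{-(1+\omega')/2}\big).$$

Let $N=\lfloor\exp(-H)/(2\underline p)\rfloor$. Since $3\le\Gamma^2\le4$ on rings, $\bar p$ is bounded away from zero, and (8) shows that $N$ has order $\chi^\ell$. By (28), there is an $n_0\ge4$, independent of $K$, such that

$$Q\big((\hat{\mathbf e}-\mathcal B\hat{\mathbf r})_k(n),\,\hat{\mathbf r}_k(n)\big)\ge c_1mM\,n^{-\omega'}/K,\qquad n_0\le n\le2N. \tag{29}$$

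Take $K$ large enough that $N>n_0$. Maximizing (6) over its first argument gives $Q(\mathbf e,\mathbf r)\le(M-m)^2\|\mathbf r\|^2/(4mM)$. Summing (29) over the sensors therefore bounds $\|\hat{\mathbf r}(n_0)\|$ below by a positive constant.

*Step 4: Starting from rest.* Let $\eta(n)=\min\{1,\max\{0,2-n/N\}\}$, and identify time with $t=2N+1-n$. Prescribe

$$\mathbf r=\eta\hat{\mathbf r},\qquad\mathbf e=\eta(\hat{\mathbf e}-\mathcal B\hat{\mathbf r})+\mathcal B\mathbf r.$$

Then $\mathbf r(t)=\mathbf 0$ for $t\le1$, and $\mathbf e(0)=\mathbf 0$. The difference $\mathbf e-\eta\hat{\mathbf e}=\mathcal B(\eta\hat{\mathbf r})-\eta\mathcal B\hat{\mathbf r}$ vanishes unless $N\le n\le2N$, and its norm is $O(N^{-1-\omega'/2})$. Hence the drift

$$\boldsymbol\Delta(t+1):=\mathbf e(t+1)-\mathbf e(t)+\epsilon\mathbf L^\ell\mathbf r(t)=\big(\eta(n-1)-\eta(n)\big)\hat{\mathbf e}(n-1)+O(N^{-1-\omega'/2})$$

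has norm $O(N^{-1-\omega'/2})$. It lies in $\operatorname{Im}(\mathbf L)$.

By (29) and Lemma 1, there are admissible block diagonal matrices with $\mathbf r(t)=\mathbf A(t)(\mathbf e-\mathcal B\mathbf r)(t)$ as long as $n\ge n_0$. Use them in (7), with $\mathbf d(t)=\sum_{i=1}^t\boldsymbol\Delta(i)$. The sequences $\mathbf s=\mathbf r$ and $\mathbf y=\mathbf e-\mathbf d$ satisfy (26) with zero initial state. By uniqueness, they are the iterates of the method.

Multiply the construction by a sufficiently small constant times $\delta N^{1+\omega'/2}$. The drift is then at most $\delta$, and the error at $n=n_0$ is at least a constant times $\delta\chi^{\ell(1+\omega'/2)}$.

*Step 5: Repetition.* After this time, hold $\mathbf d$ fixed and set $\mathbf A=m\mathbf I$. By consistency, $\mathbf r\to\mathbf 0$, and so $\mathbf e=\mathbf r/m+\mathcal B\mathbf r\to\mathbf 0$. Now replay the same drift increments and matrices. By linearity, the error is the one designed above plus the response, over a fixed horizon, to an arbitrarily small initial state. Waiting long enough before each replay reproduces at least half of the peak infinitely often. This proves (27). ∎
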